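# Margins of Error for Opt-In Polls with Strategic Respondents and a Few Trusted Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward mechanisms for opinion polls treat the respondents as a random sample of the population. Online respondents select themselves, and then even truthful answers converge to the wrong distribution. We show that helpful reporting, which Jurca and Faltings introduced as a substitute for truthfulness, can remove this bias.

We assume risk-neutral agents with a common prior, payments that may be negative, and $k$ sealed honest answers drawn at random from the population. The principal knows neither the prior nor how the respondents were selected. First, we prove a lower bound on the margin of error that any mechanism can guarantee. With $k\le1$, this margin cannot shrink as the poll grows. Second, for $k\ge2$ we construct a one-answer poll whose margin holds, in probability under the common prior, in every equilibrium, for any private information and any coalitions. Third, given enough arrivals, the poll reaches its quota whenever the agents know the selection weights. If votes against an answer are allowed, the same holds for every identifiable linear response model known to the agents. With a suitable quota, the margin matches the lower bound up to a universal constant. Finally, we give a simple rule with two trusted answers under which completed polls contribute arbitrarily little more mean squared error than an honest random sample of the same size.

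## 1. INTRODUCTION

Online polls are cheap because anyone may answer them. For the same reason, their results are hard to interpret. Consider the questions:

- How often does a product fail, when disappointed owners are the most eager to respond?
- How many people would buy a proposed service, when stated intentions predict purchases only imperfectly?

More answers do not remove such errors. Meng [11] estimates that, with the selection bias seen in the 2016 US election polls, 2.3 million answers are worth about 400 random ones.

Work on incentives has addressed a different source of error. Peer prediction [12] and the Bayesian Truth Serum [13] make honesty an equilibrium, using either a known prior or an additional forecast from each agent. Jurca and Faltings [9] show that strict truthfulness is impossible with neither. They propose *helpful* reporting, in which agents may lie as long as the published histogram approaches the true distribution, and they name collusion and slow convergence as remaining problems. The idea was developed into the Peer Truth Serum [4], and Radanovic and Faltings [14] obtain an equilibrium with logarithmically many lies. Lambert and Shoham [10] use trusted respondents to obtain representative reports. All of these mechanisms aim at the distribution from which the *respondents* are drawn. Learning from untrusted data [2] also uses a few verified samples, but requires that part of the data come from the target distribution.

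A second line of work elicits the confidence of an agent [7]. Closest to us, Frongillo, Chen and Kash [6] show that two samples held by the principal can reveal how much data an agent has seen, where one sample cannot. Their agents hold unbiased data, have a known conjugate prior, and report probabilities.

We ask whether a principal who knows nothing about his respondents can publish their histogram with a valid margin of error. The answer depends on the number $k$ of trusted answers he holds. For a crowd whose information is worth $B\ge k$ random opinions, and an error probability $\alpha\le1/10$, the best margin has the following order.

| Trusted answers | Best margin |
|---|---|
| $k\le1$ | $1$ |
| $k=2,3$ | $1/\sqrt{\alpha B}$ |
| $k=2j,\ 2j+1$, with $j\le\lceil\ln(1/\alpha)\rceil$ | $\alpha^{-1/(2j)}\sqrt{j/B}$ |
| larger $k$ | $\sqrt{\ln(1/\alpha)/B}$ |

The last line is the margin of an honest random sample of size $B$. The number of trusted answers needed to reach it does not depend on the size of the poll or on the number of possible answers.

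We obtain four results. First, no mechanism improves on the table, whatever messages it elicits (Section 3). Second, we extend helpful reporting to biased crowds and show when the agents can correct their own bias (Section 4). Third, we attain the table with one report per agent and under arbitrary collusion (Theorem 3). Tuning the quota requires a lower bound on $B$, but the margin remains valid if that bound is wrong. Finally, we give an explicit two-reference rule, and show that without collusion it also tolerates imperfect knowledge of the bias (Theorems 4 and 5).

## 2. THE SETTING

A principal (he) asks a question with answer set $A=\{1,\dots,N\}$, where $N\ge2$. He wants to learn the population profile $\omega\in\Delta(A)$. We write $|\cdot|$ for the Euclidean norm and $e_a$ for the unit vector of answer $a$.

There are $H$ agents. Agent $t$ (she) observes a signal from a finite set and may toss independent private coins. We denote both together by $I_t$. An *environment* consists of:

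- an arbitrary joint distribution of $\omega$ and the signals;
- a partition of the agents into coalitions.

The environment is common knowledge among the agents and is unknown to the principal. The signals may be biased, correlated or worthless. A coalition pools its information and maximizes the expected sum of its payments. An *equilibrium* is a Bayesian Nash equilibrium of the game among the coalitions. There is *no collusion* if all coalitions are singletons.

The principal holds $k$ *references* $z=(z_1,\dots,z_k)$. Given $\omega$ and all the $I_t$, they are independent draws from $\omega$. He might obtain them by testing $k$ random products, or by running $k$ real trials.

A *mechanism* is any game whose course and outcome depend only on the messages, the references and the principal's coins. At the end, the principal makes payments and either announces an estimate $\hat\omega$ or withdraws. The mechanism has **margin $m>0$ at level $\alpha$** if, in every environment and every equilibrium,

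$$\Pr[\text{an estimate is announced and }|\hat\omega-\omega|>m]\le\alpha. \tag{1}$$

Withdrawal must be allowed because the agents may know nothing. The problem is to satisfy (1) while announcing an estimate when the crowd is informed.

## 3. THE LIMITS OF ANY POLL

Write $\omega(u)=(\frac12+u,\frac12-u,0,\dots,0)$ for $|u|\le\frac14$. For $q,\lambda\in(0,1]$, a *$(q,\lambda)$-crowd* is an environment without collusion of the following form. The parameter $u$ has some prior. Given $u$, each agent independently sees nothing with probability $1-q$. Otherwise she sees answer 1 with probability $\frac12+\lambda u$, and answer 2 with the remaining probability. Put $B=q\lambda^2H$.

Define $m^*=1$ for $k\le1$. For $k\ge2$, define

$$m^*=\min\Big\{1,\ \alpha^{-1/(2j)}\sqrt{j/B}\Big\},\qquad j=\min\{\lfloor k/2\rfloor,\lceil\ln(1/\alpha)\rceil\}. \tag{2}$$

The idea of the lower bound is that expected payments depend on only $k$ moments of the agents' beliefs. As in the classical Chebyshev–Markov moment problem, we can move some probability far away while preserving these moments. The game is then unchanged, but the estimate is sometimes badly wrong.

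**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $\alpha\le1/10$ and $k\le B$. Suppose that a mechanism has margin $m$ at level $\alpha$, and that every $(q,\lambda)$-crowd has an equilibrium in which an estimate is announced with probability at least $1/2$. Then $m\ge c\,m^*$.*

**Proof.** We may assume $m\le1/4$. If $x\ge m$, no estimate is within $m$ of both $\omega(x)$ and $\omega(-x)$. Also, two environments without collusion that have the same joint law of signals and references have the same equilibria. Below, $c_1,c_2,c_3\in(0,1]$ are universal constants.

*Step 0: at most one reference.* Take the crowd with $u=0$ and its given equilibrium. Keep the signals, and replace the profile by an independent fair choice between $\omega(\pm\frac14)$. If $k\le1$, the law of signals and references is unchanged, so the same strategies form an equilibrium.

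Under either new profile, each value of $z$ retains at least half its original probability. Every announcement misses one of the two profiles. The error probability is therefore at least $\frac12\cdot\frac12\cdot\frac12>\alpha$, a contradiction. From now on $k\ge2$.

*Step 1: the statistical bound.* Take the crowd with $u=\pm m$ equally likely. Let $P_\pm$ be the conditional laws of equilibrium play. Let $F_\pm$ be the disjoint events that an estimate within $m$ of $\omega(\pm m)$ is announced. Then

$$P_+(F_+)+P_-(F_-)\ge1-2\alpha,\qquad P_-(F_+)+P_+(F_-)\le2\alpha .$$

By symmetry, assume $P_+(F_+)\ge2/5$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Data processing gives

$$\mathrm{KL}(P_+\|P_-)\ge\mathrm{kl}(2/5,2\alpha)\ge c_1\ln(1/\alpha).$$

For $0\le y\le\frac14$ we have $\mathrm{kl}(\frac12+y,\frac12-y)\le11y^2$. The left side is thus at most $11(B+k)m^2\le22Bm^2$. Since $j\le2\ln(1/\alpha)$,

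$$m\ge c_2\sqrt{j/B}. \tag{3}$$

If $j=\lceil\ln(1/\alpha)\rceil$, then $\alpha^{-1/(2j)}\le\sqrt e$ and we are done.

Otherwise $k\le2j+1$. Put $u_i=\sqrt{i/B}$ for $0\le i\le j$, and $x=\max\{m,u_j\}$. By (3), $m\ge c_2x$, so we may assume $x\le\frac14$.

*Step 2: a posterior that stays spread out.* Take the crowd whose prior is uniform on the $2j+1$ points $\pm u_i$. Let $n_1,n_2$ count the agents who see each answer. At each of these points, the log-likelihood relative to $u=0$ is

$$\frac{n_1+n_2}{2}\ln(1-4\lambda^2u^2)+\frac{n_1-n_2}{2}\ln\frac{1+2\lambda u}{1-2\lambda u}.$$

Its absolute value is at most $3V$, where

$$V=(n_1+n_2)\lambda^2u_j^2+|n_1-n_2|\lambda u_j .$$

We have $E(n_1+n_2)=qH$ and $E|n_1-n_2|\le2qH\lambda u_j+\sqrt{qH}$. Hence $EV\le3j+\sqrt j\le4j$.

Call a vector $s$ of signals *typical* if $V\le16j$. This has probability at least $3/4$. For typical $s$, the posterior $\nu_s$ gives each point $\pm u_i$ mass at least $e^{-96j}/(2j+1)$.

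*Step 3: matching moments.* Let $\ell_0,\dots,\ell_j$ be the Lagrange polynomials for the nodes $u_i^2=i/B$. The signed measure

$$\sigma=\delta_x+\delta_{-x}-\sum_{i=0}^j\ell_i(x^2)(\delta_{u_i}+\delta_{-u_i})$$

annihilates even polynomials of degree at most $2j$, by interpolation. It annihilates odd polynomials by symmetry. Since $x\ge u_j$,

$$|\ell_i(x^2)|\le\frac{(Bx^2)^j}{i!\,(j-i)!}\le\Big(\frac{2eBx^2}{j}\Big)^j .$$

Set

$$\theta=\frac{e^{-96j}}{2(2j+1)}\Big(\frac{j}{2eBx^2}\Big)^j .$$

For typical $s$, the measure $\nu_s+\theta\sigma$ is then a probability measure. It has the same first $k$ moments as $\nu_s$, and mass at least $\theta$ at each of $\pm x$.

Define a new environment by keeping the law of $s$ and using this measure as the conditional law of $u$ whenever $s$ is typical. The probability of any $z$ is a polynomial in $u$ of degree at most $k$. So the law of $(s,z)$ is unchanged, and the given equilibrium remains an equilibrium.

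With probability at least $1/4$, the signals are typical and an estimate is announced. Each $z\in\{1,2\}^k$ has probability at least $4^{-k}$ under both $\omega(\pm x)$, and every announcement misses one of these profiles. Applying (1) in the new environment gives

$$\alpha\ge\theta\,4^{-k-1}\ge\Big(\frac{c_3\,j}{Bx^2}\Big)^j .$$

Thus $m\ge c_2x\ge c_2\sqrt{c_3}\,\alpha^{-1/(2j)}\sqrt{j/B}$. ∎

Truthful reporting cannot approach this bound. Consider two environments with fixed profiles $\omega(\pm m)$, in which holders of answer $a\in\{1,2\}$ arrive at a rate proportional to $1/\omega_a$. The respondents are evenly split in both. If they simply state their opinions, only the references distinguish the two environments. For a poll that announces with probability at least $1/2$ in both, the computation in Step 1 gives $11km^2\ge c_1\ln(1/\alpha)$ whenever $m\le1/4$, however large $H$ is.

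## 4. HELPFUL REPORTING

In our polls the agents arrive one at a time and see the earlier reports. The references stay sealed until the end.

In a *plain* poll, a report is either a vote $e_a$ or an abstention $0$. A *signed* poll also allows a vote against an answer, written $-e_a$. Let $R$ be the sum of the reports so far, and put

$$n=\sum_aR_a,\qquad S=R-n\omega .$$

The poll is open until $n$ reaches a quota $T\ge1$. It is then *filled*, and the principal announces $R/T$. If it never fills, he withdraws. Let $M\le H$ be the number of agents who arrive while it is open. These games are finite, so equilibria exist.

Suppose that one opinion is four times as likely to bring its holder to the poll as another. The agents could undo this bias by withholding three quarters of the votes for the first opinion. This is von Neumann's rejection sampling, and we generalize it as follows.

**Definition 1.** A *filter* of rate $\rho>0$ for agent $t$ is an allowed report $f_t=f_t(I_t)$ such that

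$$E[f_t\mid\omega,I_{-t}]=\pi_t\,\omega\quad\text{with }\pi_t\ge\rho\text{ almost surely.}$$

An environment is *$\rho$-correctable*, for plain or for signed polls, if every agent has such a filter.

The principal does not know the filters, and the agents need not use them in equilibrium. It is enough that they are available.

A *linear response model* is given by a nonnegative matrix $K$ with positive column sums $w_a$. Given $\omega$, the agents independently observe signal $s$ with probability $(K\omega)_s/\sum_aw_a\omega_a$. Here $w_a$ is the rate at which individuals of kind $a$ arrive, and $K_{sa}/w_a$ is the probability that such an individual observes $s$. The model covers both self-selection and errors of observation.

**Theorem 2.** *If $K$ has rank $N$, there is a $\rho>0$ such that the model is $\rho$-correctable for signed polls under every prior. If $K$ is diagonal, it is correctable for plain polls with $\rho=\min w/\max w$. If $K$ has rank below $N$, two distinct profiles produce the same distribution of signals.*

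**Proof.** Let $G$ satisfy $GK=\mathrm{Id}$, and put $b=1/\max_s\sum_a|G_{as}|$. On signal $s$, report $\operatorname{sign}(G_{as})e_a$ with probability $b|G_{as}|$, and otherwise abstain. The expected report is $b\,\omega/\sum_aw_a\omega_a$, so $\rho=b/\max w$ works. If $K$ is diagonal, then $G\ge0$ and $b=\min w$.

For the last claim, take $y\ne0$ with $Ky=0$, and an interior profile $\omega$. Since $K\omega\neq0$, the vectors $y$ and $\omega$ are not proportional. For small $\varepsilon>0$, normalizing $\omega+\varepsilon y$ gives a different profile with the same signal distribution. ∎

Filters therefore exist in every linear model that a statistician who knew $K$ could estimate consistently.

### 4.1 Convergence

We pay each agent for reducing a measure of error, as in a market scoring rule [8]. We choose the measure so that a filter never increases it in expectation.

**Definition 2.** A *helpful potential* assigns to each history $h$ of reports a polynomial $U(h,\cdot)$ of degree at most $k$, nonnegative on $\Delta(A)$, such that:

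1. an abstention leaves $U$ unchanged;
2. $E\,U(hf,\omega)\le U(h,\omega)$ for every $\omega$, every history $h$ at which an agent is to report, and every random allowed report $f$ whose mean is a multiple of $\omega$.

Fix $\beta>0$ and $\gamma\ge0$. An agent who reports $r\ne0$ after history $h$ receives an unbiased estimate of

$$U(h,\omega)-U(hr,\omega)+\beta\sum_ar_a. \tag{4}$$

One such estimate replaces each monomial $\omega_{a_1}\cdots\omega_{a_d}$ by $\mathbf 1[z_1=a_1,\dots,z_d=a_d]$. Abstention pays zero. An agent who arrives after the poll has filled receives $\gamma$, which discourages coalitions from delaying it.

Write $U_0$ and $U_{\rm end}$ for the initial and final potential at the true profile.

**Lemma 1.** *In every equilibrium of every environment,*

$$EU_{\rm end}\le EU_0+\beta T+\gamma H. \tag{5}$$

*If the environment is $\rho$-correctable and $\gamma\le\beta\rho$, then*

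$$EU_{\rm end}+\gamma\,EM\le EU_0+\beta T. \tag{6}$$

*If it is $\rho$-correctable and there is no collusion, then (6) holds with $\beta\rho$ in place of $\gamma$, whatever $\gamma$ is paid.*

**Proof.** Given $\omega$, the reports are independent of the references. The expected payments therefore telescope, and their sum is

$$E\big[U_0-U_{\rm end}+\beta n+\gamma(H-M)\big], \tag{7}$$

where the final count satisfies $n\le T$. Every coalition can secure at least zero by abstaining. So (7) is nonnegative, which gives (5).

Now let one coalition deviate by having each member use her filter, and consider a member $t$. Outsiders do not know $I_t$, and the other members no longer use it. The history before round $t$ is therefore a function of $I_{-t}$.

Condition on $(\omega,I_{-t})$. If the poll is open, Definitions 1 and 2 give agent $t$ an expected payment of at least $\beta\pi_t\ge\beta\rho$. If it is filled, she receives $\gamma$. When $\gamma\le\beta\rho$, every coalition can thus secure $\gamma$ per member, however the outsiders react. Hence (7) is at least $\gamma H$, which gives (6).

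Without collusion, a deviation by agent $t$ does not affect whether she finds the poll open. Summing the resulting bounds shows that (7) is at least $\beta\rho\,EM+\gamma E(H-M)$. ∎

Deriving statistical validity from voluntary participation is the idea of principal-agent hypothesis testing [1]. The use of guaranteed payoffs against collusion appears in [3].

### 4.2 Helpful payment mechanisms

We first construct a potential that uses all the moments the references provide. The following inequality is of a standard martingale type.

**Lemma 2.** *Let $X$ be a random vector with $EX=0$ and $|X|^2\le2$. For every vector $S$, every $a\ge0$ and every integer $j\ge1$,*

$$E(|S+X|^2+a)^j\le(|S|^2+a+6j)^j .$$

**Proof.** Put $y=|S|^2+a+2$ and $w=2\sqrt2\,|S|$. Then $w\le y$ and $w^2\le8y$. The variable $W=2\langle S,X\rangle$ has mean zero and lies in $[-w,w]$, and $|S+X|^2+a\le y+W$. By convexity,

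$$E(y+W)^j\le\frac{(y+w)^j+(y-w)^j}{2}\le\sum_l\binom j{2l}8^ly^{j-l}.$$

Since $\binom j{2l}\le\binom jl(j/2)^l$, the last sum is at most $(y+4j)^j$. Finally, $2+4j\le6j$. ∎

Let $L=T$ in a plain poll and $L=H$ in a signed poll. Let $d(h)\le L$ count the nonzero reports in $h$. For an integer $1\le j\le k/2$ and $\eta\in(0,1)$, define

$$U(h,\omega)=\big(|S|^2+6j(L-d(h))\big)^j,\qquad \mu=(6jL)^j,\qquad\beta=\frac\mu T,\qquad\gamma=\frac{2\mu}{\eta H}. \tag{8}$$

**Theorem 3.** *The poll defined by (4) and (8) has the following properties, under arbitrary collusion.*

*(a) At every level $\alpha\in(0,1)$, it has margin*

$$m=\Big(\frac4{\eta\alpha}\Big)^{1/(2j)}\frac{\sqrt{6jL}}{T}.$$

*(b) In every $\rho$-correctable environment with $\rho H\ge2T/\eta$, every equilibrium fills the poll with probability at least $1-\eta$.*

*Moreover, fix $\rho\in(0,1]$. Put $B=\rho H$ for plain filters and $B=\rho^2H$ for signed filters, and let $\alpha\le1/10$ and $k\le B$. Among all mechanisms that announce with probability at least $1/2$ in every $\rho$-correctable environment, the best margin lies between $c\,m^*$ and $56\,m^*$. The lower bound needs this announcement probability in only one equilibrium of each environment. The upper bound achieves it in all of them.*

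**Proof.** The function $U$ is a nonnegative polynomial of degree at most $2j\le k$, and abstention does not change it. A report $f$ changes $S$ by $X=f-(\sum_af_a)\omega$, and $|X|^2\le2$. If $Ef$ is a multiple of $\omega$, then $EX=0$. Since $X=0$ on abstention, $X$ also has mean zero conditional on $f\ne0$. Lemma 2 now shows that $U$ is helpful. Its initial value is $\mu$.

By (5),

$$E\big[|R-T\omega|^{2j}\,\mathbf 1[\text{filled}]\big]\le2\mu+2\mu/\eta\le4\mu/\eta,$$

and Markov's inequality gives (a).

Under the hypothesis of (b) we have $\gamma\le\beta\rho$. Then (6) gives $EM\le2\mu/\gamma=\eta H$. An unfilled poll has $M=H$, which proves (b).

For the upper bound on the best margin, take $\eta=1/2$, $T=\lfloor\rho H/4\rfloor$, and $j$ as in (2). If $k\ge2$ and $\rho H\ge4$, then $T\ge\rho H/8$. Part (a) gives $m\le56\,\alpha^{-1/(2j)}\sqrt{j/B}$ for both kinds of poll. If $m^*=1$ or $\rho H<4$, then $m^*\ge1/2$, and announcing the uniform profile gives margin 1.

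For the lower bound, a $(\rho,1)$-crowd has a plain filter of rate $\rho$: report the observed answer, if there is one. A $(1,\rho)$-crowd has a signed filter: vote for the observed answer with probability $(1+\rho)/2$, and otherwise vote against the other answer. The mean of this report is $\rho\,\omega(u)$. Theorem 1 therefore applies in both cases. ∎

A second potential allows an exact comparison with an honest random sample. Let $O_i$ denote the histogram of $i$ independent draws from $\omega$. For a nonnegative polynomial $Q$ on $\mathbb R^N$ of degree at most $k$, define

$$U(h,\omega)=E\big[Q(R+O_{T-n}-T\omega)\mid\omega\big], \tag{9}$$

with $R$ and $n$ held fixed. This is the error to be expected if random honest respondents completed the poll.

**Theorem 4.** *Consider the plain poll with potential (9), $\gamma=0$ and any $\beta>0$. In every equilibrium of every environment,*

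$$E\big[Q(R-T\omega)\,\mathbf 1[\text{filled}]\big]\le E\,Q(O_T-T\omega)+\beta T.$$

*If the environment is $\rho$-correctable and there is no collusion, then for every $H$,*

$$EM\le\frac{E\,Q(O_T-T\omega)+\beta T}{\beta\rho}.$$

**Proof.** The expression $Q(R+O-T\omega)$ has total degree at most $k$ in $(O,\omega)$. A multinomial moment of order $d$ is a polynomial in $\omega$ of degree at most $d$. Hence $U$ has degree at most $k$.

A plain report with mean $\pi\omega$ is a draw from $\omega$ with probability $\pi$, and an abstention otherwise. It preserves the expectation of (9), so $U$ is helpful. Both claims follow from Lemma 1. ∎

The case $Q=|\cdot|^2$ needs two references. Here $U=|S|^2+(T-n)(1-|\omega|^2)$, and a vote for $a$ decreases $U$ by

$$2\big\langle(n+1)\omega-R,\ e_a-\omega\big\rangle. \tag{10}$$

We can therefore pay

$$\tau(a)=\beta+2\big(g(a)-g(z_2)\big),\qquad g(a)=(n+1)\,\mathbf 1[a=z_1]-R_a. \tag{11}$$

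The score $g$ rewards agreement with one reference and charges for the popularity of the answer, much like the quadratic Peer Truth Serum [5]. The agent receives a bonus, plus a multiple of the amount by which she outscores a random member of the population.

This rule also works when the agents know their bias only approximately. Call a plain report $f_t(I_t)$ a *$(\rho,\varepsilon)$-filter* if $\pi_t=\Pr[f_t\ne0\mid\omega,I_{-t}]\ge\rho$ almost surely, and its residual bias

$$b_t=E[f_t\mid\omega,I_{-t}]-\pi_t\omega$$

satisfies $E|b_t|^2\le\rho^2\varepsilon^2$.

**Theorem 5.** *Use (11) with $\gamma=0$ and $\beta=v:=1-1/N$. Every equilibrium of every environment ends with $E|S|^2\le2vT$. If there is no collusion and every agent has a $(\rho,\varepsilon)$-filter, then*

$$\Pr[\text{not filled}]\le\frac{2T}{\rho H}+8\varepsilon\sqrt T.$$

*If in addition $\varepsilon=0$, then $E|S/T|^2\cdot EM\le v/\rho$.*

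**Proof.** After any fixed number of rounds, the expected payments sum to

$$E\big[n(1-|\omega|^2+v)-|S|^2\big]\le2vT-E|S|^2 .$$

Because abstention is free, the sum is nonnegative at the end. Without collusion it is nonnegative after every round, so $E|S|^2\le2vT$ throughout.

By (10) and the Cauchy–Schwarz inequality, agent $t$ can use her filter to obtain

$$E\big[\mathbf 1[\text{open at }t]\,(v\pi_t+2\langle\omega-S,b_t\rangle)\big]\ge v\rho\Pr[\text{open at }t]-2\rho\varepsilon\big(1+\sqrt{2vT}\big).$$

Her equilibrium payment is at least as large. Summing over $t$ gives, for the final $S$,

$$E|S|^2+v\rho\,EM\le2vT+2\rho\varepsilon H\big(1+\sqrt{2vT}\big).$$

The probability bound follows from $\Pr[\text{not filled}]\le EM/H$ and $v\ge1/2$. If $\varepsilon=0$, the two terms on the left sum to at most $2vT$, so their product is at most $v^2T^2$. ∎

For comparison, suppose that honest agents obediently applied filters of rate exactly $\rho$. Filling the poll would take $T/\rho$ arrivals on average, and the mean squared error at the uniform profile would be $v/T$. The product is $v/\rho$, the same constant as in Theorem 5. With a residual bias $\varepsilon$, quotas up to order $1/\varepsilon^2$ remain attainable. This is the size at which the bias becomes comparable to the sampling error.

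## 5. NUMERICAL EXAMPLE

A principal asks whether a vacuum cleaner *fails* or *works*. The agents believe that the failure rate is $1/5$ or $1/2$, with equal probability. Owners of failed units are four times as likely to arrive. A truthful poll would therefore converge to $1/2$ or $4/5$, respectively.

The principal tests two random units, seals the results, and uses (11) with $\beta=1/2$. Assume there is no collusion. By (10), the first three agents report *works*, *fails* and *works*, whatever they have observed. The fourth agent faces these expected payments:

| Report | Rate is $1/5$ | Rate is $1/2$ | Her unit failed | Her unit works |
|---|---|---|---|---|
| *fails* | $-1.74$ | $1.50$ | $0.25$ | $-0.81$ |
| *works* | $1.06$ | $-0.50$ | $0.10$ | $0.61$ |

The last two columns use her posterior probability of the lower rate, which is $5/13$ and $5/7$, respectively. She reports truthfully, and later agents learn from her answer.

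Here $\rho=1/4$. With $T=1000$, the poll uses at most 8000 arrivals on average. As $H$ grows, the probability that it fills tends to one, and the bound on the root mean squared error of the announced rate tends to $1/\sqrt{2000}\approx0.022$. The truthful poll is wrong by $0.3$.

Now suppose that the visitors have the same prior but have never used the product. They submit two votes for *fails* and four for *works*. The next vote would earn $-0.26$ or $-0.06$, so all later visitors abstain. The poll stops at six answers and nothing is announced.

## 6. DISCUSSION

The references are an addition to the model of [9]. Theorem 1 shows that two of them are necessary for a margin that shrinks with the poll and holds in every environment.

One reference suffices when the agents' opinions are known to be independent draws from $\omega$, as in [9]. Require every agent to answer, set $T=H$, and pay $(n+1)\mathbf 1[a=z_1]-R_a+R_{z_1}$. The expectation is half of (10) plus $(n+1)|\omega|^2$, and no report affects the added term. Truth-telling is a filter, so the argument of Lemma 1 gives

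$$E|R-H\omega|^2\le E|O_H-H\omega|^2$$

in every equilibrium, for any coalitions. With one reference, neither collusion nor lying makes such a poll converge more slowly in mean square.

Our margins hold in probability under the agents' common prior. They are not frequentist guarantees for each $\omega$, and they do not protect against a crowd that is confidently mistaken. They also bound the probability of announcing a wrong result. This is close to the error probability given an announcement only when the poll usually fills.

Payments can be negative. If (11) is divided by $T$, with $\beta=v$, each payment lies in $[-4,5]$ and the expected total is at most 2. A flat fee of 4 to all $H$ agents removes every loss without changing the equilibria, but makes the budget linear in $H$.

On this scale a representative answer earns only $v/T$ in expectation, so risk aversion and costs of participation may matter. If the coalitions fall short of their guaranteed payoffs by a total of $\delta$, then $\delta$ is added to the right sides of (5) and (6). We leave open the smallest stakes that support a given margin, and the sharp constants in Theorem 3.

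## 7. CONCLUSION

Helpful reporting was introduced because truthfulness could not be enforced without knowing the agents' beliefs. When respondents select themselves, it achieves something that truthful reporting cannot, since agents who understand the bias can be paid to correct it.

For risk-neutral agents with a common prior, two trusted answers are necessary and sufficient for an opt-in poll to have a vanishing margin of error that is valid in every environment. A number of order $\ln(1/\alpha)$ recovers the margin of a random sample, up to a constant factor. This requires only one report per agent, and it holds under arbitrary collusion.

## REFERENCES

[1] S. Bates, M. I. Jordan, M. Sklar, and J. A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.

[2] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[3] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper, 2024.

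[4] B. Faltings, R. Jurca, and G. Radanovic. Peer Truth Serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269, 2017.

[5] B. Faltings and G. Radanovic. *Game Theory for Data Science: Eliciting Truthful Information*. Morgan & Claypool, 2017.

[6] R. Frongillo, Y. Chen, and I. Kash. Elicitation for aggregation. In *AAAI*, 2015.

[7] S. Goel, D. Reeves, and D. Pennock. Collective revelation: A mechanism for self-verified, weighted, and truthful predictions. In *EC*, 2009.

[8] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1), 2003.

[9] R. Jurca and B. Faltings. Incentives for answering hypothetical questions. In *Workshop on Social Computing and User Generated Content*, 2011.

[10] N. Lambert and Y. Shoham. Truthful surveys. In *WINE*, 2008.

[11] X.-L. Meng. Statistical paradises and paradoxes in big data (I). *Annals of Applied Statistics*, 12(2), 2018.

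[12] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

[13] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306, 2004.

[14] G. Radanovic and B. Faltings. Partial truthfulness in minimal peer prediction mechanisms with limited knowledge. In *AAAI*, 2018.
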